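# Solving Discrete-Time Lyapunov Equations Over Dynamic Networks with Optimal Round and Memory Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rounds $m$ agents need to solve an $n\times n$ discrete-time Lyapunov equation (DTLE) when each agent knows about $n/m$ rows of the data and can store only a constant multiple of that amount. The directed network switches arbitrarily, subject to joint strong connectivity over every $B$ rounds, with $B$ known. For $m\le n^{2/3}$, messages of $b\ge 4m$ numbers and exact real arithmetic, a randomized solver is given that stops after $O(B(m+n^2/b))$ rounds and stores $O(n^2/m)$ numbers per agent. With probability one, every agent obtains its rows of an exact solution if the equation is solvable and no eigenvalue of the system matrix has geometric multiplicity above $n/m$. Every other solvable equation is solved to arbitrarily small error at the same cost. Both bounds are optimal for exact solvers up to constant factors. For stable systems and switching fixed in advance, a version with logarithmic word length needs a logarithmic factor more rounds.

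## I. Introduction

Computation is distributed over a network when the data are scattered and no single device can hold the whole problem. A distributed solver should therefore need few communication rounds, and the memory of each agent should shrink as agents are added.

For linear algebraic equations, there are consensus-based solvers over time-varying graphs [5] and finite-time methods over fixed graphs [6], [7]. Linear matrix equations are solved by continuous-time flows over fixed graphs in [2], [3], and Lyapunov and Riccati equations with fragmented data are treated in [4]. Jiang, Zeng, Sun and Chen [1] solve the DTLE $AXA'-X+Q=0$ over switching undirected graphs and obtain a linear rate when every graph is connected. The methods of [1]–[4] are asymptotic, with rates that depend on the data. Moreover, in [1] and [4] every agent keeps an $n\times n$ matrix, so it needs the same order of memory as a centralized solver.

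An agent with that much memory could collect all the data, which network coding does quickly [8], [9]. The difficulty appears when each agent has room for only $O(n^2/m)$ numbers. Flooding the row blocks one at a time then takes order $Bm^2$ rounds for a single matrix product. Even one bit can take $B(m-1)$ rounds to cross the network. An optimal solver can thus afford only the time of a constant number of crossings, whereas doubling methods [19] use a number of successive products that grows with the conditioning and the accuracy.

This paper shows that the optimal time and the optimal memory can be reached together. The results below assume $m\le n^{2/3}$ and $b\ge4m$.

- In exact arithmetic, the DTLE is solved in $O(B(m+n^2/b))$ rounds with $O(n^2/m)$ memory per agent. The output is exact when all geometric multiplicities are at most $n/m$, and arbitrarily accurate for every solvable equation. Neither stability nor uniqueness is required, and the cost does not depend on the conditioning. With $b$ of order $n^2/m$, solving the equation takes the same order of time as one worst-case broadcast.
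- Every exact solver needs $\Omega(B(m+n^2/b))$ rounds, even with unlimited memory.
- For stable systems and switching fixed in advance, the memory bound also holds with short words, at the price of a logarithmic factor in the rounds.

The solver rests on two observations. If a matrix is stored with enough redundancy, the time needed to operate on it depends on its size rather than on the diameter of the network. The DTLE can also be reduced to a chain of polynomial equations whose sizes halve. The costs of these equations form a convergent series.

Several ingredients come from earlier work. The closest is that of Haeupler and Médard [9], who prove that relays holding one coded packet can disseminate $\ell$ packets in $O(m+\ell)$ rounds over always-connected graphs; their recipients store everything. Lemma 2 is a variant that starts from redundant storage and removes the term $m$. It uses cut ranks as in [10] and the observability viewpoint of [6]. Redundant storage and multiplication of coded blocks are known from [11], [12]. The polynomial form of Sylvester equations goes back to Roth [13]. Halving the order while doubling the degree is used for characteristic polynomials and determinants in [14], [15], and the recursions for Euclid's algorithm and for inversion are those of [16], [17]. A fast sequential algebraic Sylvester solver is given in [18].

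Section II states the problem, Section III presents the solver and the theorems, and Section IV proves them. Section V works through an example, and Section VI concludes.

## II. Preliminaries & Problem Description

### A. Mathematical Preliminaries

The transpose of $A$ is $A'$, its spectral norm is $\|A\|$, and $I$ is an identity matrix. A *Laurent matrix* is a finite sum $F(z)=\sum_t [F]_tz^t$ with real matrix coefficients. Its *exponents* are the integers $t$ with $[F]_t\ne0$. We write $F^*(z)=F(1/z)'$, so that $(FG)^*=G^*F^*$. A polynomial matrix is *monic* if its leading coefficient is $I$, and *unimodular* if its determinant is a nonzero constant. A Gaussian matrix has independent standard normal entries.

Two known facts are used.

**(F1)** A nonzero polynomial is almost surely nonzero at a Gaussian point. Over $\mathbb F_p$, a nonzero polynomial of degree $D$ vanishes at a uniform random point with probability at most $D/p$.

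**(F2)** If $A\in\mathbb C^{mr\times mr}$ has no eigenvalue of geometric multiplicity above $r$, then $A$ is similar to a block companion matrix with blocks of order $r$ [20, Theorem 1.7]. Equivalently, $[V_0,AV_0,\dots,A^{m-1}V_0]$ is nonsingular for some $V_0\in\mathbb C^{mr\times r}$.

### B. Graph Theory

In round $k$, agents $1,\dots,m$ communicate over a directed graph $\mathcal G_k$ without self-loops, which they do not know. The set of in-neighbors of agent $i$ is $\mathcal N_{i,k}$. The adjacency matrix $\mathcal A_k$ has entry $(i,j)$ equal to $1$ if $j\in\mathcal N_{i,k}$, and $0$ otherwise.

In each round, every agent broadcasts $b$ numbers and receives the sum of the messages of its in-neighbors. The lower bounds hold even if these messages are received separately. Between rounds, an agent may perform finitely many arithmetic operations and comparisons and draw private Gaussian numbers. Its *memory* is the largest number of scalars it holds at one time, including workspace. Arithmetic is exact except in Theorem 3.

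### C. DTLE Problem Description

Consider

$$AXA'-X+Q=0,\qquad A\in\mathbb R^{n\times n},\quad Q=Q'\in\mathbb R^{n\times n}. \tag{1}$$

As in [1], agent $i$ knows a block of $n_i$ rows of $A$ and the corresponding columns of $Q$, which by symmetry are also rows of $Q$. It must output the corresponding rows of one common solution $X$. Every agent knows its index, the partition, and $n,m,b,B$.

**Assumption 1.** The solution set of (1) is nonempty.

**Assumption 2.** The union of any $B$ consecutive graphs $\mathcal G_k$ is strongly connected.

**Assumption 3.** $2\le m\le n^{2/3}$, $b\ge 4m$, and $n_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$ for all $i$.

**Remark 1.** In [1], every agent outputs all of $X$, which by itself takes order $n^2$ memory. Here an agent that has this much room can obtain all of $X$ by one more use of Lemma 3, within the same round bound.

## III. Distributed Solver Design

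### A. Problem Reformulation

*Padding.* Let some agents simulate one extra agent, joined to its host by a permanent two-way link, so that $m$ becomes a power of two. Let $r$ be the least power of two with $r\ge\max_i n_i$ and $r^2\ge m$. Each agent adds decoupled states until it has $r$ rows. The new diagonal entries of $A$ are independent Gaussians, and all other new entries of $A$ and $Q$ are zero.

Padding preserves solvability, and the new eigenvalues are almost surely simple. Deleting the new rows and columns from a solution gives a solution of the original equation. By Assumption 3, $m$ and $n$ grow by bounded factors. In the design and analysis of the solvers we may therefore assume

$$n=mr,\qquad m,r\ \text{powers of two},\qquad m^2\le n^2/m,\qquad b\ge2m .$$

*Polynomial form.* We solve the slightly more general equation

$$X-A_1XA_2'=C. \tag{2}$$

For $d=1,2,4,\dots,m$, a *level-$d$ equation* is

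$$P_1Y+ZP_2^*=C, \tag{3}$$

where all matrices have order $\nu=n/d$, the $P_a$ are monic of degree $d$, and $C$ has exponents in $[-2d,2d]$. The unknowns $Y,Z$ are Laurent matrices. Such an equation has $O(n^2/d)$ coefficients. Equation (2) corresponds to level $1$, with $P_a=zI-A_a$.

*Halving.* Let $d<m$, and split $P=P_a$ into four blocks of order $h=\nu/2$. Say that $P$ has *shape* $(\alpha,\beta)$ if $P-\operatorname{diag}(z^\alpha I,z^\beta I)$ has degree below $\alpha$ in its first block row and below $\beta$ in its second. Initially the shape is $(d,d)$. A *Euclid step* multiplies $P$ on the right by the unimodular matrix

$$\begin{bmatrix}zI-N&L^{-1}\\-L&0\end{bmatrix},\qquad L=[P_{21}]_{\beta-1},\quad N=L^{-1}\big([P_{21}]_{\beta-2}-[P_{22}]_{\beta-1}L\big). \tag{4}$$

Lemma 5 shows that, after a random change of coordinates, $d$ steps can be made. Their product $U_a$ satisfies

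$$P_aU_a=\begin{bmatrix}\hat P_a&G_a\\0&I\end{bmatrix},\qquad \hat P_a\text{ monic of degree }2d,\quad \deg G_a<2d. \tag{5}$$

Put $\Gamma_a=\begin{bmatrix}I&-G_a\\0&I\end{bmatrix}$ and $\tilde C=\Gamma_1C\Gamma_2^*$. The exponents of $\tilde C$ lie in $[-4d,4d]$, so

$$\hat P_1\hat Y+\hat Z\hat P_2^*=\tilde C_{11} \tag{6}$$

is a level-$2d$ equation. A solution of (6) is *lifted* by

$$Y=U_1\begin{bmatrix}\hat Y&0\\ \tilde C_{21}&\tilde C_{22}\end{bmatrix}(\Gamma_2^*)^{-1},\qquad Z=\Gamma_1^{-1}\begin{bmatrix}\hat Z&\tilde C_{12}\\0&0\end{bmatrix}U_2^*. \tag{7}$$

It is then *reduced* by

$$(Y,Z)\leftarrow(Y+HP_2^*,\ Z-P_1H),\qquad H=H_++H_-. \tag{8}$$

Here $H_+$ is the part of $P_1^{-1}Z$ with nonnegative exponents, expanded at $z=\infty$. The matrix $-H_-$ is the part of $Y(P_2^*)^{-1}$ with negative exponents, expanded at $z=0$.

### B. Distributed Algorithm

*Storage.* A *type* is a pair $(\nu,e)$ of powers of two with $\nu\ge r$ and $\nu e\le n$. A matrix of this type is a Laurent matrix of order $\nu$ with exponents in $[-Ke,Ke]$. The absolute constant $K$ is chosen large enough for the intermediate results below. The *weight* of the type is $w=\nu^2e/n^2\le1$.

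Let $\ell$ be the least of $1,2,4,\dots$ with $\ell\ge mw^{3/4}$. Then $\ell\le m$. Also $\ell$ divides $\nu$, because

$$mw^{3/4}\le m(\nu/n)^{3/4}=\nu\,\frac{m}{\nu^{1/4}n^{3/4}}\le\nu\,\frac{m^{1/4}}{r}\le\nu .$$

Let $V=[v_{ij}]\in\mathbb R^{m\times\ell}$ be the identity if $\ell=m$, and let $v_{ij}=i^{j-1}$ otherwise. In both cases, any $\ell$ rows of $V$ are independent. Cut $M$ into row blocks $M_1,\dots,M_\ell$ of equal height. The *share* of agent $i$ is

$$\langle M\rangle_i=\sum_{j=1}^{\ell}v_{ij}M_j .$$

The matrix $M$ is *stored* when every agent holds its shares of both $M$ and $M'$. For type $(n,1)$, the shares are the agents' own rows.

*Communication.* All communication uses the iteration

$$\Xi_{i,k+1}=u_{i,k}\,\Xi_{i,k}+\sum_{j\in\mathcal N_{i,k}}g_{j,k}\,\Xi_{j,k}. \tag{9}$$

Agent $i$ draws fresh Gaussian gains $u_{i,k},g_{i,k}$ and broadcasts $g_{i,k}\Xi_{i,k}$. The packet $\Xi_{i,0}$ consists of a piece of its share and a *header*, which is row $i$ of $V$. Section IV builds the matrix operations from (9).

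**Algorithm 1** (with a real parameter $\delta$).

1. Each agent draws its rows of Gaussian matrices $\Theta,\Delta_1,\Delta_2$. The network computes $A_a=\Theta^{-1}(A+\delta\Delta_a)\Theta$ for $a=1,2$ and $C=\Theta^{-1}Q(\Theta')^{-1}$, and sets $P_a=zI-A_a$.
2. For $d=1,2,\dots,m/2$ (powers of two), it computes and stores $U_a,\Gamma_a,\tilde C$, and passes to equation (6).
3. Every agent collects the level-$m$ equation and computes the same solution with exponents in $[-m,m]$.
4. For $d=m/2,\dots,2,1$, the network applies (7) and (8).
5. It forms $X=\Theta[Y]_{-1}\Theta'$. Each agent outputs its rows of $(X+X')/2$.

### C. Convergence Properties

**Theorem 1.** Suppose Assumptions 1–3 hold. Algorithm 1 can be executed in $O(B(m+n^2/b))$ rounds with $O(n^2/m)$ memory per agent, where the implied constants are absolute. The following statements hold with probability one, simultaneously for all graph sequences satisfying Assumption 2.

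(i) If every eigenvalue of $A$ has geometric multiplicity at most $n/m$, the output for $\delta=0$ is an exact symmetric solution of (1).

(ii) For arbitrary $A$ and any fixed $\delta\ne0$, the output is $X(\delta)$. Here $X(\cdot)$ is a rational matrix function that depends only on the padded data and $\Delta_1,\Delta_2$. It has no pole at $0$, and $X(0)$ is a symmetric solution of (1).

In case (ii), the error is $O(|\delta|)$ as $\delta\to0$, with a constant that depends on the data and the random draws. The cost does not depend on $\delta$.

**Remark 2.** The condition in (i) holds if $A$ has distinct eigenvalues. By the Hautus test, it also holds if $A$ is controllable through at most $n/m$ inputs. Since the guarantee covers all graph sequences at once, the switching may depend on the agents' states.

**Theorem 2.** Suppose Assumption 3 holds. There is a graph sequence satisfying Assumption 2 with the following property. Any algorithm that solves (1) exactly with probability above $1/2$, for every Schur stable $A$ whose geometric multiplicities are all one, needs $\Omega(B(m+n^2/b))$ rounds in the worst case. This holds even with unlimited memory.

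The output of an agent has at least $n^2/(2m)$ entries, so the memory bound of Theorem 1 is optimal as well. No numerical stability is claimed for Algorithm 1. The next theorem shows that, for stable systems, exact arithmetic saves at most a logarithmic factor.

**Theorem 3.** Suppose Assumptions 2 and 3 hold and the graph sequence is fixed in advance. Let $A$ be Schur stable and $\|Q\|\le1$. Let the agents know $\epsilon\in(0,1/2)$ and a bound $\tau\ge\max\{2,\|\sum_{t\ge0}A^tA'^t\|\}$. Put $J=\lceil\log_2(\tau\ln(2\tau/\epsilon))\rceil$.

There is an algorithm that, with probability at least $1-\epsilon$, computes the solution to spectral-norm error $\epsilon$ in $O(JB(m+n^2/b))$ rounds. It uses $O(n^2/m)$ words of memory per agent and messages of $b$ words, each word having $O(\log(nB\tau/\epsilon))$ bits.

## IV. Theoretical Proof

### A. Proof of Theorem 1

Lemmas 1–4 concern the network, and Lemmas 5–7 concern the algebra. For index sets $\mathcal R,\mathcal S$, let $W[\mathcal R,\mathcal S]$ be the corresponding submatrix of $W$. In each use of (9), time is counted from the start of that use.

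**Lemma 1.** Let $T=qB$. Over any field, let $W_k=\theta I+\mathcal A_k$ be invertible for $k<T$, with $\theta\ne0$. Let $\mathcal S_0,\dots,\mathcal S_T$ be nonempty proper sets of agents, and put $c_k=\operatorname{rank}W_k[\mathcal S_{k+1}^c,\mathcal S_k]$. Then

$$2\sum_{k<T}c_k\ge q+|\mathcal S_0|-|\mathcal S_T| .$$

**Proof:** The columns of $W_k$ indexed by $\mathcal S_k$ are independent. Deleting $|\mathcal S_{k+1}|$ rows therefore leaves $c_k\ge|\mathcal S_k|-|\mathcal S_{k+1}|$.

Consider a window of $B$ rounds. Let $c$ be the sum of the $c_k$ over it, and let $D$ be the net decrease of $|\mathcal S_k|$ over it. Then $c\ge D$, so $2c\ge1+D$ if $c\ge1$.

If $c=0$, each $\mathcal S_{k+1}$ in the window contains $\mathcal S_k$ and its out-neighbors in $\mathcal G_k$. By Assumption 2, these sets cannot all be equal. Hence $D\le-1$, and again $2c\ge1+D$. Summing over the $q$ windows proves the claim. $\square$

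**Lemma 2.** Let $\mathbb F$ be a field, and let any $\ell$ rows of $V\in\mathbb F^{m\times\ell}$ be independent. Run (9) on the headers for $T=3\ell B$ rounds, treating the gains as indeterminates. For each agent $i$, some $\ell$ of its $T+1$ headers have a determinant that is a nonzero polynomial of degree at most $\ell T$.

**Proof:** The degree bound follows from (9). It suffices to find gains in the algebraic closure $\mathbb K$ of $\mathbb F$ for which the headers of agent $i$ span $\mathbb K^\ell$.

Choose $\theta\ne0$ so that all $W_k=\theta I+\mathcal A_k$ are invertible, and set $u_{j,k}=\theta g_{j,k}$. For $y\in\mathbb K^\ell$, let $x_{j,k}$ be the header of agent $j$ at time $k$ multiplied by $y$. Then

$$x_0=Vy,\qquad x_{k+1}=W_k\xi_k,\qquad \xi_k=\operatorname{diag}(g_{1,k},\dots,g_{m,k})\,x_k .$$

Call $g\in(\mathbb K\setminus\{0\})^{mT}$ *bad* if some $y\ne0$ gives $x_{i,k}=0$ for all $k\le T$.

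For such $g$ and $y$, the support $\mathcal S_k$ of $x_k$ is nonempty and omits $i$. The hypothesis on $V$ gives $|\mathcal S_0|\ge m-\ell+1$. By Lemma 1, $c=\sum_kc_k$ satisfies

$$2c\ge3\ell+(m-\ell+1)-(m-1)=2\ell+2 .$$

Fix the supports. The vector $\xi_k$ is supported on $\mathcal S_k$ and annihilated by $W_k[\mathcal S_{k+1}^c,\mathcal S_k]$. It therefore lies in a fixed space of dimension $|\mathcal S_k|-c_k$. For $j\in\mathcal S_k$ we have $g_{j,k}=\xi_{j,k}/x_{j,k}$.

Consequently, $g$ is a rational function of $y$, of $\xi_0,\dots,\xi_{T-1}$, and of the gains $g_{j,k}$ with $j\notin\mathcal S_k$. These parameters range over a space of dimension $\ell+mT-c<mT$. The bad points with the given supports thus lie in a proper algebraic subset of $\mathbb K^{mT}$.

There are finitely many choices of supports. The resulting subsets and the coordinate hyperplanes cannot cover $\mathbb K^{mT}$, so some $g$ with nonzero entries is not bad. $\square$

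The number of graph sequences of a given length is finite. By (F1), almost surely every use of (9) gives spanning headers at every agent, for all admissible sequences. We work on this event.

**Lemma 3.** Suppose the agents hold shares $\langle M\rangle_i$ of $s$ numbers each, and agent $i$ holds a matrix $F_i$ with as many columns as $M$. Then every agent $i$ can obtain $F_iM'$ in $3\ell B\lceil2s/b\rceil$ rounds. Its memory is $O(s+m^2)$ plus a constant times the sizes of $F_i$ and $F_iM'$.

**Proof:** First suppose $s\le b/2$, so that a share and its header fit in one message. By linearity of (9), a packet with header $\eta$ carries $R=\sum_j\eta_jM_j$.

Whenever its header is independent of those retained so far, agent $i$ retains

$$\eta\quad\text{and}\quad F_iR'=\sum_j\eta_jF_iM_j' .$$

It does not retain $R$. After $3\ell B$ rounds it has $\ell$ independent headers. Inverting their $\ell\times\ell$ matrix gives $F_iM'=[F_iM_1',\dots,F_iM_\ell']$. The retained products together have the size of $F_iM'$.

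For general $s$, split the positions of a share into $\lceil 2s/b\rceil$ pieces that fit in a message with the header. Treat one piece at a time, with the other positions regarded as zero, and add the results. $\square$

From now on, put $\lambda=m+n^2/b$, and measure *cost* in units of $B$ rounds. The *basic operations* are:

- linear combinations, products, transposition and $M\mapsto M^*$;
- shifting or deleting coefficients;
- extracting a quadrant, or embedding a matrix as a quadrant of a zero matrix;
- changing $e$ by a factor of two.

In each case the result must fit its type.

**Lemma 4.** A stored matrix of weight $w$ occupies $O(w^{1/4}n^2/m)$ memory per agent. A basic operation on such matrices costs $O(1+\lambda w^{3/4})$. So does the inversion of a nonsingular constant matrix of type $(\nu,1)$. Each of these needs $O(n^2/m)$ workspace.

**Proof:** A share has $s=O(wn^2/\ell)=O(w^{1/4}n^2/m)$ numbers. One use of Lemma 3 costs

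$$O(\ell+wn^2/b)=O(1+\lambda w^{3/4}).$$

Since both $M$ and $M'$ are stored, that lemma can supply either $F_iM'$ or $F_iM$.

Linear combinations, transposition, $*$, shifts and deletions are local. Products follow from

$$\langle FM\rangle_i=\langle F\rangle_iM,\qquad\langle(FM)'\rangle_i=\langle M'\rangle_iF' .$$

The remaining operations have the form $M\mapsto E_1ME_2'$, with fixed zero-one matrices $E_1,E_2$, and they change the weight by a bounded factor. With shares taken in the new type,

$$\langle E_1ME_2'\rangle_i=(\langle E_1\rangle_iM)E_2',$$

and agent $i$ can form $\langle E_1\rangle_i$ itself. The transpose is handled in the same way. All the matrices $F_i$ and all the results have $O(s)$ entries, and $m^2\le n^2/m$.

To invert $L$, use $L^{-1}=(L'L)^{-1}L'$. It then suffices to invert a positive definite matrix $M$. If $\nu^2\le n^2/m$, every agent collects $M$ by Lemma 3 with $F_i=I$, inverts it, and forms its shares.

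Otherwise $\nu\ge2r$. Invert $M_{11}$ and then the Schur complement $M_{22}-M_{21}M_{11}^{-1}M_{12}$ recursively. Both are positive definite, and the block inversion formula gives $M^{-1}$ in $O(1)$ further basic operations.

At depth $j$ there are $2^j$ calls of weight $4^{-j}w$. Every call other than the root has weight above $1/(4m)$, so its own cost is $O(\lambda(4^{-j}w)^{3/4})$. The total cost is

$$O\Big(1+\lambda w^{3/4}\sum_{j\ge0}2^{-j/2}\Big)=O(1+\lambda w^{3/4}).$$

The weights of the suspended calls decrease geometrically, so their storage sums to $O(n^2/m)$. $\square$

**Remark 3.** The exponent $3/4$ balances two requirements. An exponent above $1/2$ makes the costs of the recursions summable. An exponent below $1$ makes their storage summable.

**Lemma 5.** Suppose all geometric multiplicities of $\bar A\in\mathbb R^{n\times n}$ are at most $r$, and let $\Theta$ be Gaussian. Start from $P=zI-\Theta^{-1}\bar A\Theta$. Almost surely, all Euclid steps at all levels $d<m$ are defined, and (5) holds.

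**Proof:** Fix $d$, and let $V_1,V_2$ be the first and second groups of $h=n/(2d)$ columns of $\Theta$. For $\alpha+\beta=2d$, consider the square matrix

$$\mathcal K_{\alpha,\beta}=[V_1,\dots,\bar A^{\alpha-1}V_1,\ V_2,\dots,\bar A^{\beta-1}V_2].$$

Its determinant is a nonzero polynomial in $\Theta$. To see this, take $V_0$ from (F2) and substitute

$$V_1=[V_0,\bar A^{2d}V_0,\dots,\bar A^{m-2d}V_0],\qquad V_2=\bar A^\alpha V_1 .$$

This gives a column permutation of the nonsingular matrix in (F2). Hence, almost surely, $\Theta$ and all the matrices $\mathcal K_{\alpha,\beta}$ at all levels are nonsingular.

Call a polynomial vector $f\in\mathbb R[z]^{2h}$ a *relation* at level $d$ if $\sum_t\bar A^t[V_1,V_2][f]_t=0$. Relations are closed under combinations with polynomial coefficients. At level $1$, the columns of $P$ are relations. We show that this property persists and that every step is defined.

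Let $P$ have shape $(\alpha,\beta)$ with $\alpha+\beta=2d$ and $\beta\ge1$, and let its columns be relations. Suppose $Lv=0$ for some $v\ne0$. Then $P\binom v0$ is a relation whose upper part has degree exactly $\alpha$ and whose lower part has degree at most $\beta-2$. This contradicts the nonsingularity of $\mathcal K_{\alpha+1,\beta-1}$. So $L$ is invertible.

After the step, the matrix is

$$\begin{bmatrix}P_{11}(zI-N)-P_{12}L&P_{11}L^{-1}\\P_{21}(zI-N)-P_{22}L&P_{21}L^{-1}\end{bmatrix}.$$

The diagonal blocks are monic of degrees $\alpha+1$ and $\beta-1$, and the upper right block has degree $\alpha$. In the lower left block, the coefficient of $z^\beta$ is $L-L=0$. The coefficient of $z^{\beta-1}$ vanishes by the choice of $N$. The new shape is therefore $(\alpha+1,\beta-1)$, and the new columns are relations.

After $d$ steps the shape is $(2d,0)$, which is (5). The lower left block is then zero, so the columns of $\hat P$ are relations that involve only $V_1$. These are the relations at level $2d$. $\square$

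**Lemma 6.**

(i) If (3) is solvable and (5) holds, then (6) is solvable. Formula (7) maps solutions of (6) to solutions of (3).

(ii) Let $C$ have exponents in $[-\gamma,\gamma]$. Then (8) maps any solution of (3) to a solution in which $Y$ has exponents in $[-d,\max\{\gamma-d,-1\}]$ and $Z$ has exponents in $[\min\{d-\gamma,0\},d-1]$. For $\gamma=2d$, both ranges lie in $[-d,d]$.

(iii) If (2) is solvable, so is its level-$1$ equation. For any reduced solution of the latter, $[Y]_{-1}$ solves (2).

**Proof:** (i) Put $D_a=\Gamma_aP_aU_a=\operatorname{diag}(\hat P_a,I)$. The substitution

$$\tilde Y=U_1^{-1}Y\Gamma_2^*,\qquad\tilde Z=\Gamma_1Z(U_2^*)^{-1}$$

is a bijection on pairs of Laurent matrices, because $U_a$ and $\Gamma_a$ are unimodular. It turns (3) into $D_1\tilde Y+\tilde ZD_2^*=\tilde C$. The upper left block of this equation is (6). The two block matrices in (7) satisfy the other three blocks identically.

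(ii) The replacement (8) does not change $P_1Y+ZP_2^*$. The matrix $Y+H_-P_2^*$ is a series with nonnegative exponents times $P_2^*$, so its exponents are at least $-d$. The same is true of $H_+P_2^*$. Likewise, $Z-P_1H_+$ and $P_1H_-$ have exponents at most $d-1$. This gives the lower bound for the new $Y$ and the upper bound for the new $Z$.

Now $P_1Y=C-ZP_2^*$ has exponents at most $\max\{\gamma,d-1\}$. Since $P_1$ is monic, the upper bound for $Y$ follows. Similarly, $ZP_2^*=C-P_1Y$ has exponents at least $\min\{-\gamma,-d\}$. The lowest term of $P_2^*$ is $z^{-d}I$, which gives the lower bound for $Z$.

(iii) If $X$ solves (2), then $Y=z^{-1}X$ and $Z=A_1X$ solve (3). Conversely, part (ii) with $d=1$ and $\gamma=0$ shows that a reduced solution has $Y=z^{-1}X$ with $X$ and $Z$ constant. Comparing coefficients gives $Z=A_1X$ and $X-ZA_2'=C$. $\square$

**Lemma 7.** Suppose Assumption 1 holds. For almost all $(\Delta_1,\Delta_2)$, the operator

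$$\mathcal L_\delta(X)=X-(A+\delta\Delta_1)X(A+\delta\Delta_2)'$$

is invertible for all but finitely many $\delta$. The rational function $X_\delta=\mathcal L_\delta^{-1}(Q)$ has no pole at $0$, and its value there solves (1).

**Proof:** Let $\kappa=\dim\ker\mathcal L_0$. If a square polynomial matrix in $\delta$ has nullity at least $\kappa$ at $\delta=0$, then $\delta^\kappa$ divides its determinant. This applies to $\mathcal L_\delta$. The coefficient of $\delta^\kappa$ in $\det\mathcal L_\delta$ is a polynomial in $(\Delta_1,\Delta_2)$. We show that it is nonzero at one complex point.

Take $A$ in upper Jordan form. Let $\Delta_1$ have a $1$ in the lower left corner of each Jordan block and zeros elsewhere, and let $\Delta_2=\rho\Delta_1$ with $\rho>0$. Consider two blocks, of sizes $s,t$ and with eigenvalues $\mu_1,\mu_2$. They contribute to $\det\mathcal L_\delta$ the $st$ factors

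$$1-(\mu_1+\zeta_1)(\mu_2+\zeta_2),\qquad\zeta_1^s=\delta,\quad\zeta_2^t=\rho\delta .$$

If $\mu_1\mu_2\ne1$, these factors have nonzero limits as $\delta\to0$, and the pair contributes nothing to $\kappa$.

If $\mu_1\mu_2=1$, each factor is $-(\mu_2\zeta_1+\mu_1\zeta_2+\zeta_1\zeta_2)$. Its modulus has exact order $|\delta|^{1/\max\{s,t\}}$, unless $s=t$ and $|\mu_2|=|\mu_1|\rho^{1/s}$. Choose $\rho$ to avoid these finitely many exceptions. The product of the $st$ factors then has order $|\delta|^{\min\{s,t\}}$.

This pair also contributes $\min\{s,t\}$ to $\kappa$. Indeed, its homogeneous equation is $J_1X=X(J_2')^{-1}$, where $J_1,J_2$ are the two blocks. This equation intertwines two matrices similar to Jordan blocks of sizes $s,t$ with the same eigenvalue, so its solution space has dimension $\min\{s,t\}$.

Thus $\det\mathcal L_\delta$ vanishes to order exactly $\kappa$ at this point, and hence for almost all real $(\Delta_1,\Delta_2)$.

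In Cramer's rule, a numerator is the determinant of $\mathcal L_\delta$ with one column replaced by the vectorization of $Q$. Since $Q$ lies in the range of $\mathcal L_0$, this matrix has nullity at least $\kappa$ at $\delta=0$. Every numerator is therefore divisible by $\delta^\kappa$, so $X_\delta$ has no pole at $0$. Letting $\delta\to0$ in $\mathcal L_\delta(X_\delta)=Q$ finishes the proof. $\square$

**Proof of Theorem 1:**

*Correctness.* In case (i), the geometric multiplicities of the padded matrix are at most $r$, and the equation is solvable. In case (ii), the matrices $A+\delta\Delta_a$ almost surely have distinct eigenvalues, and $\mathcal L_\delta$ is almost surely invertible. In both cases, Lemma 5 applies to $A_1$ and to $A_2$.

By Lemma 6, every level is solvable, and level $m$ has a solution with exponents in $[-m,m]$. Step 4 returns a reduced solution at level $1$. Hence $X=\Theta[Y]_{-1}\Theta'$ satisfies $\mathcal L_\delta(X)=Q$. Since $Q$ is symmetric, the symmetric part of a solution of (1) is again a solution. This proves (i), and Lemma 7 gives (ii).

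*Steps 1 and 5.* Lemma 3 with $F_i=\langle I\rangle_i$ supplies the shares of the transposes of the initial matrices. These two steps then need one inversion and $O(1)$ basic operations. Their cost is $O(\lambda)$.

*Euclid steps at level $d$.* Let $R$ be the second block row of $P$ multiplied by $z^{-\beta}$, padded with zeros to a square matrix. The matrix $U$ in (4) depends only on the coefficients of $R$ with exponents at least $-2$. The step replaces $R$ by $zRU$, and $zU$ has degree two. By induction, the next $t$ steps depend only on the coefficients of $R$ with exponents at least $-2t$.

For a power of two $t\le d$, compute the product of these $t$ steps from that truncation of $R$ as follows. If $t=1$, use (4). Otherwise:

1. Compute the product $U^{(1)}$ of the first $t/2$ steps recursively.
2. Form $z^{t/2}RU^{(1)}$ and keep the exponents at least $-t$. These coefficients are correct, since the factor $z^{t/2}U^{(1)}$ has degree at most $t$.
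3. Compute the product $U^{(2)}$ of the next $t/2$ steps recursively, and return $U^{(1)}U^{(2)}$.

There are $d/t$ calls with parameter $t$. Each performs $O(1)$ basic operations of weight $O(t/d^2)$, together with one inversion if $t=1$. By Lemma 4, their total cost is

$$\sum_{t=1,2,4,\dots,d}\frac dt\;O\big(1+\lambda t^{3/4}d^{-3/2}\big)=O\big(d+\lambda d^{-1/2}\big). \tag{10}$$

*Other work at level $d$.* Formulas (5)–(7) take $O(1)$ basic operations of weight $O(1/d)$. The lifted solution has exponents of magnitude $O(d)$. Thus (8) needs only $O(d)$ terms of the inverses of $z^{-d}P_1$ and $z^dP_2^*$.

These two matrices are power series with constant term $I$, in $1/z$ and $z$ respectively. For such a series $F$, the Newton update $E\leftarrow E(2I-FE)$, started at $E=I$, doubles the number of correct terms of $F^{-1}$. With truncation after each product, (8) takes $O(\log 2d)$ basic operations of weight $O(1/d)$. This cost is within the bound (10).

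*Step 3.* The level-$m$ equation has $O(r^2m)=O(n^2/m)$ coefficients and unknowns. Every agent collects it at cost $O(\lambda)$. The linear map $(Y,Z)\mapsto P_1Y+ZP_2^*$ and its transpose can be applied by convolution in $O(n^2/m)$ memory.

The conjugate gradient method on the normal equations, started at zero, stores a constant number of vectors. In exact arithmetic it reaches a solution after finitely many steps. All agents obtain the same solution and form their shares locally.

*Totals.* Summing (10) over the powers of two $d<m$ gives cost $O(m+\lambda)=O(\lambda)$, that is, $O(B\lambda)$ rounds. The schedule does not depend on the data, so the agents remain synchronized.

Level $d$ retains $O(1)$ matrices of weight $O(1/d)$. By Lemma 4, all levels together occupy

$$O\Big(\frac{n^2}{m}\sum_{d=1,2,4,\dots}d^{-1/4}\Big)=O(n^2/m)$$

memory. The suspended calls of the Euclid recursion also have geometrically decreasing weights. Only one basic operation or inversion is active at a time. The total memory is therefore $O(n^2/m)$. $\square$

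**Remark 4.** Under the multiplicity condition of Theorem 1(i), the same bounds suffice to decide Schur stability. Take $Q=I$. If the level-$m$ equation is inconsistent, which every agent can check, then $A$ is not stable. Otherwise, by Lyapunov's theorem, $A$ is stable exactly when the computed solution is positive definite. To test this, run the Schur complement recursion of Lemma 4 on the solution, and reject at the first collected block that is not positive definite.

### B. Proof of Theorem 2

Let the agents form the undirected path $1,2,\dots,m$ in every $B$th round, and let there be no links in the other rounds.

First let $A$ be the upper shift matrix, and let $Q$ be zero except for its last diagonal entry $q\in\{0,1\}$. The solution is $X=qI$. Only agent $m$ knows $q$, and the state of agent $1$ cannot depend on $q$ before $B(m-1)$ rounds have passed. So at least that many rounds are needed.

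The second bound is a dimension count in the manner of [21]. Cut the path after agent $\lfloor m/2\rfloor$. Let $\nu$ be the smaller of the numbers of rows on the two sides, so that $n/6\le\nu\le n/2$. Let $Q=\operatorname{diag}(0,Q_2)$ with $Q_2$ symmetric of order $\nu$.

Let $A_0$ have $I_\nu$ in its upper right corner and zeros elsewhere. Then $A_0^2=0$, and the upper left $\nu\times\nu$ block of the solution is $Q_2$. Fix a Schur stable $A$ with distinct eigenvalues close to $A_0$. By continuity, the linear map from $Q_2$ to this block is still a bijection of the symmetric matrices.

The inputs on the left of the cut do not depend on $Q_2$. Fix all random draws. The outputs on the left are then given by one of countably many rational functions of the numbers received across the cut.

If fewer than $\nu(\nu+1)/2$ numbers are received, the symmetric blocks that can be output form a null set. The algorithm is then wrong for almost every $Q_2$. By Fubini's theorem, there is a $Q_2$ on which it fails with probability one.

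In $T$ rounds, at most $bT/B$ numbers cross from right to left. Hence $T\ge B\nu^2/(2b)\ge Bn^2/(72b)$. Together with the first bound, this proves the theorem. $\square$

### C. Proof of Theorem 3

Pad with zeros, and use only the layout $\ell=m$, $V=I$, in which each agent holds its own rows. Let $\operatorname{rd}$ round every entry to a multiple of a power of two $\sigma$. Run Smith's iteration [19] with rounding:

$$A_0=\operatorname{rd}(A),\quad X_0=\operatorname{rd}(Q),\quad A_{j+1}=\operatorname{rd}(A_j^2),\quad X_{j+1}=\operatorname{rd}(X_j+A_jX_jA_j') .$$

The output is $X_J$.

*Accuracy.* Put $P=\sum_{t\ge0}A^tA'^t$. Then $I\preceq P\preceq\tau I$ and $APA'=P-I\preceq(1-1/\tau)P$. Measure the $A$-iterates in the norm $\|P^{-1/2}(\cdot)P^{1/2}\|$ and the $X$-iterates in the norm $\|P^{-1/2}(\cdot)P^{-1/2}\|$. In these norms:

- $A$ has norm at most $(1-1/\tau)^{1/2}$.
- The solution $X$ and the unrounded iterates $A^{2^j}$ and $\sum_{t<2^j}A^tQA'^t$ have norm at most $1$.
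- Each rounding error has norm at most $\eta=n\tau\sigma$.

Let $e_j$ be the larger of the two errors relative to the unrounded iterates. While $e_j\le1$,

$$e_{j+1}\le e_j+\big((1+e_j)^3-1\big)+\eta\le8e_j+\eta .$$

Choose the largest $\sigma$ with $9^J\eta\le\epsilon/(2\tau)$. By induction, $e_j\le9^j\eta\le\epsilon/(2\tau)$ for all $j\le J$.

The omitted tail $A^{2^J}XA'^{2^J}$ has norm at most $(1-1/\tau)^{2^J}\le\epsilon/(2\tau)$. Returning to the spectral norm costs a factor of at most $\tau$, so $\|X_J-X\|\le\epsilon$.

*Implementation.* The entries of the iterates have magnitude at most $2\tau$, and $\log(1/\sigma)=O(\log(n\tau/\epsilon))$. After scaling by powers of $1/\sigma$, every product is an integer matrix with entries of $O(\log(n\tau/\epsilon))$ bits. Compute these products by Lemma 3 over $\mathbb F_p$, with uniform random gains and a prime $p$ larger than twice the magnitude of every such entry. Rounding is local. Each iteration takes $O(B(m+n^2/b))$ rounds and $O(n^2/m)$ words.

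The graph sequence is fixed, so Lemma 2 and (F1) apply to each use of (9). One use fails at some agent with probability at most $3m^3B/p$. There are $O(Jn^2)$ uses. A prime with $O(\log(nB\tau/\epsilon))$ bits therefore makes the total failure probability at most $\epsilon$. $\square$

## V. Example

The following calculation, which can be checked by hand, illustrates one halving step without padding or a change of coordinates. Let

$$A=\begin{bmatrix}0&2\\1&0\end{bmatrix},\qquad Q=I,\qquad P=zI-A .$$

Then $L=-1$ and $N=0$, so

$$U=\begin{bmatrix}z&-1\\1&0\end{bmatrix},\qquad PU=\begin{bmatrix}z^2-2&-z\\0&1\end{bmatrix},\qquad\tilde C=\begin{bmatrix}2&z\\z^{-1}&1\end{bmatrix}.$$

Equation (6) is the scalar equation $(z^2-2)\hat Y+\hat Z(z^{-2}-2)=2$. It is solved by $\hat Y=-\tfrac23z^{-2}$ and $\hat Z=-\tfrac43$. Formulas (7) and (8) give

$$Y=\begin{bmatrix}-\frac23z^{-1}&-1\\-\frac23z^{-2}&0\end{bmatrix},\qquad H=\begin{bmatrix}-1&0\\ \frac23z^{-1}&0\end{bmatrix},\qquad Y+HP^*=z^{-1}\begin{bmatrix}-\frac53&0\\0&-\frac23\end{bmatrix}.$$

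Thus $X=\operatorname{diag}(-\frac53,-\frac23)$ solves (1). It is not positive definite, in agreement with the eigenvalues $\pm\sqrt2$ of $A$.

## VI. Conclusion

Under Assumptions 1–3 and in exact arithmetic, a DTLE whose geometric multiplicities are at most $n/m$ can be solved over a switching network in $O(B(m+n^2/b))$ rounds. This is optimal in the worst case, and each agent stores only a constant multiple of its own data. The same resources give arbitrary accuracy for every other solvable DTLE.

Three questions are left open. The first is whether the optimal bounds extend to $n^{2/3}<m\le n$, where the decoding headers no longer fit in memory. The second is whether exact output is possible at the same cost for all multiplicities. The third is whether the factor $J$ is necessary with short words.

## References

[1] X. Jiang, X. Zeng, J. Sun, and J. Chen, "Distributed solver for discrete-time Lyapunov equations over dynamic networks with linear convergence rate," arXiv:1904.13067, 2019.

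[2] X. Zeng, S. Liang, Y. Hong, and J. Chen, "Distributed computation of linear matrix equations: An optimization perspective," arXiv:1708.01833, 2017.

[3] W. Deng, Y. Hong, B. D. O. Anderson, and G. Shi, "Network flows that solve Sylvester matrix equations," arXiv:1911.08760, 2019.

[4] S. Malladi and N. Monshizadeh, "Distributed stability certification and control from local data," arXiv:2603.10812, 2026.

[5] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[7] T. Yang, J. George, J. Qin, X. Yi, and J. Wu, "Distributed least squares solver for network linear equations," arXiv:1810.00156, 2018.

[8] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," in *Proc. ACM PODC*, 2011.

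[9] B. Haeupler and M. Médard, "One packet suffices – Highly efficient packetized network coding with finite memory," arXiv:1102.3204, 2011.

[10] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] M. O. Rabin, "Efficient dispersal of information for security, load balancing, and fault tolerance," *J. ACM*, vol. 36, 1989.

[12] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] W. E. Roth, "The equations $AX-YB=C$ and $AX-XB=C$ in matrices," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[14] W. Keller-Gehrig, "Fast algorithms for the characteristic polynomial," *Theoret. Comput. Sci.*, vol. 36, 1985.

[15] P. Giorgi, C.-P. Jeannerod, and G. Villard, "On the complexity of polynomial matrix computations," in *Proc. ISSAC*, 2003.

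[16] R. T. Moenck, "Fast computation of GCDs," in *Proc. ACM STOC*, 1973.

[17] J. R. Bunch and J. E. Hopcroft, "Triangular factorization and inversion by fast matrix multiplication," *Math. Comp.*, vol. 28, 1974.

[18] P. Kirrinnis, "Fast algorithms for the Sylvester equation $AX-XB^T=C$," *Theoret. Comput. Sci.*, vol. 259, 2001.

[19] R. A. Smith, "Matrix equation $XA+BX=C$," *SIAM J. Appl. Math.*, vol. 16, 1968.

[20] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*. Academic Press, 1982.

[21] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.
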